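# When Full Reimbursement Is Optimal: Cooperative Search Advertising in Fast-Responding Markets, With and Without Retail Competition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the optimal subsidy rate in the finite-horizon cooperative advertising games of Li, Li and Feng (2025). We use their quadratic costs and affine feedback equilibrium, and take the limit in which market share responds quickly to advertising. Without retail competition, the limiting rate is at most a ceiling that depends only on gross margins and is below 100%. With a competing retailer and constant ratios of quality scores, the optimal rate tends to 100% if and only if one explicit inequality holds. The competitor's market share then vanishes. For general Lipschitz quality scores, it suffices that the inequality hold at every date. When the manufacturer does not advertise directly, the same condition is necessary and sufficient for full reimbursement to be asymptotically optimal among all time-dependent subsidy schedules, including rapidly oscillating ones. With constant quality ratios, competition never lowers the limiting rate of such a manufacturer, but it can lower the rate of one that advertises directly.

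## 1. Introduction

In search engine advertising (SEA), a manufacturer can buy advertisements itself and can also reimburse part of its retailer's spending. The reimbursed share, called the subsidy or participation rate, is the central term of a cooperative advertising contract. In surveys of such contracts, 100% is among the most common rates (Dutta et al., 1995; Nagler, 2006). Standard dynamic models do not produce it when the retailer earns a positive margin.

Li, Li and Feng (2025), henceforth LLF, model this decision with dynamic quality scores and a finite horizon. Their Scenario I has a manufacturer and one retailer, Retailer-1. Scenario II adds an independent competitor, Retailer-2. The manufacturer fixes its rate at the start. LLF compute the best rate numerically, and observe that it rises with competition and with the alliance's initial market share. They do not characterize it analytically.

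We do so when advertising acts quickly relative to the length of the contract. This regime suits SEA, where campaigns adjust daily and contracts last for months. All results concern this limit and the affine equilibrium used by LLF.

1. Without competition, gross margins impose a ceiling below 100% on the limiting rate (Proposition 2).
2. With competition, the ceiling disappears. For constant quality ratios there is an exact threshold at which the limiting rate reaches 100%. The threshold condition remains sufficient when the ratios vary (Theorem 1).
3. Without direct advertising by the manufacturer, the same threshold is exact among all subsidy schedules, for all positive Lipschitz quality scores (Theorem 2).
4. For constant quality ratios, competition weakly raises the limiting rate when there is no direct advertising. With direct advertising it can lower the rate (Proposition 4).

The mechanism is deterrence. A retailer whose advertising is almost free wins back lost customers almost at once. The competitor therefore gains little by attracting them, and nearly stops advertising. Few customers then need to be won back, so the manufacturer's bill stays finite.

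Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 treat the two scenarios, Section 6 compares them, and Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

### 2.1 Cooperative advertising strategies

He, Prasad and Sethi (2009) derive feedback Stackelberg subsidies under the dynamics of Sethi (1983). Apart from LLF, the closest work is He, Krishnamoorthy, Prasad and Sethi (2011). They add an independent retailer, find a threshold for a *positive* subsidy, and report higher support under competition. He et al. (2012) and Chutani and Sethi (2018) treat more firms.

In these feedback formulations, the rate is chosen at each instant given the players' shadow values. It is below 100% whenever the retailer values market share. LLF's manufacturer commits in advance, so its choice also takes account of how a future subsidy affects the competitor's present effort. Cao and Ke (2019) study cooperative search advertising in a static auction model.

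### 2.2 Advertising competition

The competitive dynamics are due to Sorger (1989). The idea that a subsidy can make an agent credibly aggressive goes back to Brander and Spencer (1985) and Fershtman and Judd (1987). Dixit (1987) and Leininger (1993) study precommitment and preemption in static contests. Our proofs use the general methods of contraction analysis (Lohmiller and Slotine, 1998) and storage functions (Willems, 1972).

### 2.3 Summary

To our knowledge, earlier work on these games gives neither a threshold for full reimbursement nor an optimality result over all precommitted schedules against a strategic competitor.

Table 1. Closely related work.

| Reference | Competitor | Choice of rate | Result |
|---|---|---|---|
| He et al. (2009) | No | Feedback | Rate below 100% |
| He et al. (2011) | Yes | Feedback | Threshold for a positive rate |
| LLF | Yes | Committed constant | Numerical optimum |
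| This study | Yes | Committed constant or schedule | Threshold for 100% in the fast-response limit |

## 3. Model formulation

### 3.1 Advertising response and profit functions

Fix a horizon $T$, a discount rate $r\ge0$ and margins $c_1,c_2,c_M>0$. The alliance's market share $x$ starts at $x_0\in[0,1)$ and satisfies

$$\varepsilon\dot x=(\rho_1q_1u_1+\rho_Mq_Mv)\sqrt{1-x}-\rho_2q_2u_2\sqrt x. \tag{1}$$

Here $u_1,u_2,v\ge0$ are the efforts of the two retailers and the manufacturer. The quality scores $q_i(t)$ are Lipschitz and positive on $[0,T]$, except that we also allow $q_M\equiv0$, meaning no direct advertising. Equation (1) is LLF's equation with effectiveness $\rho_i/\varepsilon$. The **fast-response limit** is $\varepsilon\to0$ with all other data fixed.

For a subsidy rate $\theta\in[0,1)$, the profits $J_1,J_2,J_M$ are the integrals against $e^{-rt}dt$ over $[0,T]$ of

$$c_1x-(1-\theta)u_1^2,\qquad c_2(1-x)-u_2^2,\qquad c_Mx-v^2-\theta u_1^2 .$$

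The optimal rate $\theta^*$ maximizes $J_M$, and the integrated rate $\bar\theta$ maximizes $J_1+J_M$. Put

$$a=\tfrac12(\rho_1q_1)^2,\qquad b=\tfrac12(\rho_Mq_M)^2,\qquad K=\tfrac12c_2(\rho_2q_2)^2 .$$

Scenario I has $\rho_2=0$, so $K\equiv0$. Scenario II has $K>0$.

In LLF's equilibrium the value functions are affine in $x$. Write their current-value slopes as $\varepsilon\beta_1$, $-\varepsilon c_2\gamma$ and $\varepsilon\beta_M$. LLF's Propositions 2 and 4 then state that

$$\rho_1q_1u_1=h\sqrt{1-x},\qquad \rho_Mq_Mv=m\sqrt{1-x},\qquad \rho_2q_2u_2=k\sqrt x, \tag{2}$$

where $h=a\beta_1/(1-\theta)$, $m=b\beta_M$, $k=K\gamma$, and

$$\begin{aligned}
-\varepsilon\dot\beta_1&=c_1-\beta_1(\varepsilon r+h/2+m+k),\\
-\varepsilon\dot\beta_M&=c_M+\theta h^2/(2a)-\beta_M(\varepsilon r+h+m/2+k),\\
-\varepsilon\dot\gamma&=1-\gamma(\varepsilon r+h+m+k/2).
\end{aligned}\tag{3}$$

All three functions vanish at $T$. The share satisfies $\varepsilon\dot x=(h+m)(1-x)-kx$. Differentiating $e^{-rt}\varepsilon\beta_i(1-x)$ gives

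$$J_i=\int_0^Te^{-rt}(c_i-k\beta_i)\,dt-(1-x_0)\varepsilon\beta_i(0),\qquad i\in\{1,M\}. \tag{4}$$

### 3.2 The frozen game

Freeze the quality scores at date $t$, and drop the derivatives and discounting from (3). With $m=b\beta$ and $\tilde c=c_1/(1-\theta)$, this gives

$$h\Big(\frac h2+m+k\Big)=a\tilde c,\qquad \beta\Big(h+\frac m2+k\Big)=c_M+\frac{\theta h^2}{2a},\qquad k\Big(h+m+\frac k2\Big)=K. \tag{5}$$

The manufacturer's flow loss is $L(\theta,t)=k\beta$. Write $\delta=\sqrt{1-\theta}$.

**Proposition 1.**

(a) *System (5) has exactly one nonnegative solution. The functions $\delta h$, $\delta\beta$ and $k/\delta$, and hence $L$, extend continuously to $(\theta,t)\in[0,1]\times[0,T]$. The first two are positive there.*

(b) *There are constants $C,\alpha>0$, independent of $\theta$ and $\varepsilon$, with the following property. If $\varepsilon\delta\le\alpha$, the equilibrium values of $\delta h$, $\delta\beta_M$ and $k/\delta$ at date $t$ differ from their frozen values by at most*
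$$C\big(\varepsilon\delta+e^{-\alpha(T-t)/(\varepsilon\delta)}\big).$$

**Proof.** See Appendix A1.

Consequently, uniformly in $\theta$,

$$J_M=\int_0^Te^{-rt}\big(c_M-L(\theta,t)\big)dt-(1-x_0)\,\varepsilon\beta(\theta,0)\big(1+O(\varepsilon\delta)\big)+O(\varepsilon\delta). \tag{6}$$

In Scenario I, $L=0$ and the last error term is absent. For fixed $\varepsilon$, (6) shows that $J_M\to-\infty$ as $\theta\to1$, while $J_1$ is bounded above. Hence $\theta^*$ and $\bar\theta$ exist. Our statements hold for any choice of maximizers.

## 4. Scenario I: no competing retailer

**Proposition 2.** *In Scenario I, every limit point $\theta_{\rm I}$ of $\theta^*$ as $\varepsilon\to0$ satisfies*

$$\frac{c_1}{1-\theta_{\rm I}}=\max\Big\{c_1,\ (1+\sigma)c_M+\frac{2\sigma-1}{1+\sigma}\,c_1\Big\}, \tag{7}$$

*where $\sigma=m/(h+m)$ is evaluated in the frozen game at $(\theta_{\rm I},0)$. In particular,*

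$$\theta_{\rm I}\le\max\Big\{0,\ \frac{4c_M-c_1}{4c_M+c_1}\Big\}.$$

**Proof.** See Appendix A2.

With equal margins, for example, no quality scores lead to a limiting rate above 60%.

## 5. Scenario II: an independent competing retailer

### 5.1 Equilibrium analysis

At each date define

$$n=\sqrt{1+\frac ba},\qquad F=\frac{K}{a\,n(n+1)},\qquad \Delta=c_M-\frac{c_1}{2n-1}-\frac{n+2}{2}F. \tag{8}$$

These quantities depend on the quality scores only through their ratios. Without direct advertising, $\Delta=c_M-c_1-3K/(4a)$.

**Proposition 3.** *Fix a date in Scenario II.*

(a) *$L(1)=F$, and $L$ has a unique minimizer $\theta_{\rm II}$ on $[0,1]$.*

(b) *$\theta_{\rm II}=1$ if and only if $\Delta\ge0$.*

(c) *If $\Delta<0$, then $c_1/(1-\theta_{\rm II})=\max\{c_1,\Phi\}$, where*

$$\Phi=\frac{1+\eta}{y(1+2\eta+y)}\Big[(2-\eta)c_M+\Big(\frac{y(1+\eta+y)}{2-\eta}-\eta\Big)c_1\Big]. \tag{9}$$

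*Here $\eta=h/(h+m+k)$ and the competitor's share $y=k/(h+m+k)$ are evaluated at $\theta_{\rm II}$.*

**Proof.** See Appendix A3.

Thus $F$ is the flow cost of keeping the competitor out of the market. It is finite because the competitor responds strategically. If $k$ were a fixed positive constant, the first two equations of (5) would force $h$, $\beta$ and $L$ to infinity as $\theta\to1$.

**Theorem 1.** *In Scenario II, let $\varepsilon\to0$.*

(a) *If the ratios of the quality scores are constant in time, then $\theta^*\to\theta_{\rm II}$. In particular, $\theta^*\to1$ if and only if $\Delta\ge0$.*

(b) *For general quality scores, suppose $\Delta(t)\ge0$ on $[0,T]$. Then $\theta^*\to1$. At the optimum, $x(t)\to1$ for every $t\in(0,T)$, and $J_M\to\int_0^Te^{-rt}(c_M-F)\,dt$. If also $\Delta\not\equiv0$, then*

$$1-\theta^*\sim\Big(\frac{\varepsilon(1-x_0)B}{2A}\Big)^{2/3}, \tag{10}$$

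*where*

$$A=\int_0^Te^{-rt}\frac{(2n-1)K\Delta}{2ac_1n^3}\,dt,\qquad B=\frac1{n+1}\sqrt{\frac{2c_1}{a(2n-1)}}\ \Bigg|_{t=0}.$$

(c) *If $c_1+c_M\ge(n+2)F/2$ on $[0,T]$, then $\bar\theta\to1$.*

**Proof.** See Appendix A4.

The threshold does not require extreme margins. Take equal effectiveness, equal quality scores and $c_1=c_M=200$, as in LLF's base case. Then $\Delta\approx90.6-c_2/2$, so the limiting rate is 100% whenever $c_2\le181$. In this regime, formula (10) also confirms to leading order LLF's observation that the rate rises with the initial share.

### 5.2 Arbitrary subsidy schedules

A manufacturer might hope to deter more cheaply through short bursts of subsidy. The frozen game does not describe such bursts, so they need a separate argument.

A **plan** consists of a measurable schedule $\theta:[0,T)\to[0,1)$ and a measurable rule $m(t)\ge0$ for direct advertising in (2). Both are announced in advance, and $m\equiv0$ if $b\equiv0$. The retailers play their affine equilibrium, given by the first and third equations of (3). We require $h,m,k$ to be bounded for each plan, but impose no bound or regularity uniform in $\varepsilon$. Every constant-rate equilibrium is the outcome of a plan.

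A sequence of plans is *asymptotically optimal* if its profit $J_M$ is within $o(1)$ of the supremum over all plans. The *reimbursed fraction* of a plan is $\int e^{-rt}\theta u_1^2\,dt\big/\int e^{-rt}u_1^2\,dt$.

**Theorem 2.** *In Scenario II, let $\varepsilon\to0$.*

(a) *For any sequence of plans whose share paths converge weakly in $L^2$ to $\bar x$,*

$$\limsup J_M\le\int_0^Te^{-rt}\Big[c_M\bar x+c_1(1-\bar x)-\frac{K}{a+b}\,\frac{\bar x^2}{1+\bar x}\Big]dt. \tag{11}$$

(b) *Suppose that*

$$c_M-c_1\ge\frac{3K}{4(a+b)}\quad\text{on }[0,T]. \tag{12}$$

*Then $\sup J_M\to\int_0^Te^{-rt}\big(c_M-\frac{K}{2(a+b)}\big)dt$. Along every asymptotically optimal sequence, $x\to1$ in $L^1$ and the reimbursed fraction tends to $1$.*

(c) *Suppose $q_M\equiv0$, so that (12) says $\Delta\ge0$ on $[0,T]$. If (12) holds, the constant rate $\theta^*$ is asymptotically optimal among all plans. If it fails at some date, then along every asymptotically optimal sequence the reimbursed fraction stays bounded away from $1$, and $\int(1-x)\,dt$ stays bounded away from $0$.*

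**Proof.** See Appendix A5.

Inequality (11) combines two limiting bounds that hold however advertising is timed. Holding an average share $\bar x$ costs the alliance at least $K\bar x^2/((a+b)(1+\bar x))$. Retailer-1 pays at most $c_1(1-\bar x)$ of the alliance's spending.

## 6. The impact of retail competition

**Proposition 4.** *Assume constant ratios of quality scores, and let $\theta_{\rm I}$ and $\theta_{\rm II}$ be the limiting rates in the two scenarios.*

(a) *If $q_M\equiv0$, then $\theta_{\rm II}\ge\theta_{\rm I}$, strictly when $\theta_{\rm I}>0$.*

(b) *If $c_M>c_1/(2n-1)$, then $\theta_{\rm II}=1>\theta_{\rm I}$ for all sufficiently small $K/a>0$.*

(c) *As $K/a\to\infty$ with $b/a$ fixed, $\theta_{\rm II}\to\max\{0,(2c_M-c_1)/(2c_M+c_1)\}$. If $c_M>c_1/4$ and $b/a$ is large enough, then $\theta_{\rm II}<\theta_{\rm I}$ for all sufficiently large $K/a$.*

**Proof.** See Appendix A6.

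In this limit, full reimbursement is aimed at competitors that are weak enough to deter. Against a very strong competitor, a manufacturer with effective direct advertising can offer less support than it would with no competitor.

## 7. Conclusions

### 7.1 Theoretical contributions

In the fast-response limit of LLF's games, commitment and retail competition together can make full reimbursement optimal. We found the exact threshold for constant rates under constant quality ratios. Without direct advertising, the threshold is also exact for arbitrary schedules and dynamic quality scores.

### 7.2 Practical implications

The test $\Delta\ge0$ uses only margins and the relative effectiveness of the firms' advertisements. When it holds throughout the contract and the manufacturer does not advertise directly, one rate close to 100% asymptotically earns as much as any schedule.

### 7.3 Future research

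We have not determined whether oscillating schedules can help the manufacturer below the threshold. With direct advertising, condition (12) is only shown to be sufficient. The finiteness of $F$ relies on quadratic costs and the square-root response. Other response functions, non-affine equilibria and budget caps remain to be studied.

## Appendix A

### A1. Proof of Proposition 1

*Step 1: a contracting norm.* For $C_1>0$ and $C_2,C_3,\kappa\ge0$, define on $[0,\infty)^3$

$$f(w)=\begin{pmatrix}C_1-w_1(w_1/2+w_2+w_3)\\ C_2+\kappa w_1^2-w_2(w_1+w_2/2+w_3)\\ C_3-w_3(w_1+w_2+w_3/2)\end{pmatrix}.$$

Then $-Df(w)=\sum_jw_j(I+N_j)$, where

$$N_1e=(e_2+e_3,-2\kappa e_1,0),\quad N_2e=(0,e_1+e_3,0),\quad N_3e=(0,0,e_1+e_2).$$

Put $\lambda=(1+2\kappa)^{-1/2}\in(0,1]$, $X=e_1/\lambda$, $Y=e_2+e_3$ and $Z=e_3$. Use the inner product with

$$\|e\|^2=X^2+Y^2+Z^2-\lambda YZ.$$

With $W=Z-Y$, the forms $\langle e,(I+N_j)e\rangle$ for $j=1,2,3$ are

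$$X^2+Y^2+Z^2+\lambda XY-\lambda YZ+\tfrac12(1-\lambda^2)XZ,$$
$$X^2+Y^2+(1-\tfrac\lambda2)Z^2+\lambda XY+(1-\lambda)YZ-\tfrac12\lambda^2XZ,$$
$$X^2+(2-\lambda)Y^2+\tfrac\lambda2W^2+\lambda(1-\tfrac\lambda2)X(2Y+W).$$

All three are positive definite. The first is diagonally dominant, strictly in the $X$ and $Z$ rows, and equals $Y^2$ when $X=Z=0$. The second is strictly diagonally dominant. Completing squares in $Y$ and $W$ in the third leaves $X^2$ with coefficient

$$1-\tfrac12\lambda^2(1-\tfrac\lambda2)-\tfrac12\lambda(1-\tfrac\lambda2)^2>0.$$

Since $f$ is quadratic, $f(w)-f(w')=Df(\frac{w+w'}2)(w-w')$. Hence

$$\langle w-w',f(w)-f(w')\rangle\le-\alpha_0\sum_j(w_j+w_j')\,\|w-w'\|^2, \tag{13}$$

with $\alpha_0>0$ uniform for bounded $\kappa$.

*Step 2: the frozen game.* Choosing large bounds for $w_1,w_3$ and then for $w_2$ gives a box that is forward invariant under $f$. Brouwer's theorem gives a zero $w^*$. Every zero has $\sum_jw_j^*\ge\sqrt{C_1}$. By (13), the zero is unique and locally Lipschitz in the parameters.

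Take

$$w=\delta(h,m,k),\qquad (C_1,C_2,C_3,\kappa)=\big(ac_1,\ \delta^2bc_M,\ \delta^2K,\ \theta b/(2a)\big).$$

Then (5) is equivalent to $f(w)=0$ together with

$$\delta\beta=\frac{\delta^2c_M+\theta w_1^2/(2a)}{w_1+w_2/2+w_3},\qquad \frac k\delta=\frac K{w_1+w_2+w_3/2}. \tag{14}$$

The parameters range over a compact set with $C_1>0$, including at $\delta=0$. Thus $w_1^*$ is bounded away from zero, and (a) follows.

*Step 3: tracking.* In the time $\tau=(T-t)/(\varepsilon\delta)$, system (3) gives

$$dw_j/d\tau=f_j(w)+O(\varepsilon\delta)w_j.$$

The error comes from $r$ and the logarithmic derivatives of the quality scores. Quadratic damping keeps $w$ in a fixed box. The frozen zero and the norm both change at speed $O(\varepsilon\delta)$. By (13),

$$\frac d{d\tau}\|w-w^*\|\le-\alpha_1\|w-w^*\|+O(\varepsilon\delta)$$

for a fixed $\alpha_1>0$. This gives the required estimate for $w$.

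Each of $\delta\beta_M$ and $k/\delta$ solves a scalar linear equation in $\tau$. Its source is the corresponding numerator in (14), and its decay rate is the denominator plus $O(\varepsilon\delta)$. The frozen denominators are bounded below. Variation of constants gives (b), after decreasing $\alpha$. ∎

The proof allows any bounded nonnegative terminal data. It therefore applies on each interval of a fixed piecewise constant schedule. Formula (4) also holds for such schedules.

### A2. Proof of Proposition 2

By (6), $\theta_{\rm I}$ minimizes $\beta(\cdot,0)$. This function tends to infinity as $\theta\to1$, so $\theta_{\rm I}<1$.

With $k=0$ and $m=b\beta$, the solutions of (5) are exactly the positive solutions $(h,\beta)$ of

$$G(h,\beta):=\beta\Big(h+\frac m2\Big)-c_M-\frac{h^2}{2a}+\frac{c_1h}{h+2m}=0$$

for which $\tilde c=h(h+2m)/(2a)\ge c_1$. The function $G$ is strictly concave in $h$ and tends to $-\infty$ as $h\to\infty$.

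At a minimizer with $\theta>0$ we have $G_h=0$. Otherwise the implicit function theorem would give nearby admissible solutions with smaller $\beta$.

At a minimizer with $\theta=0$ we have $G_h\le0$. Otherwise $G(\cdot,\beta)$ would have a larger root, which would be a minimizer with $\theta>0$ and $G_h<0$.

Now $G_h=\beta-h/a+2c_1m/(h+2m)^2$. Substituting this into $G=0$ gives

$$\tilde c-(1+\sigma)c_M-\frac{2\sigma-1}{1+\sigma}c_1=-\frac{(h+2m)(2h+m)}{2(h+m)}\,G_h .$$

This proves (7). Since $\sigma<1$, the second entry in (7) is at most $2c_M+c_1/2$, which gives the ceiling. ∎

### A3. Proof of Proposition 3

Set

$$z=\frac{k^2}{2K},\qquad \omega=\frac{bL}K,\qquad \xi=1-z-\omega,\qquad D=1+3z+\omega .$$

The third equation of (5) says $\xi=kh/K$, so $\xi>0$. The first says

$$1-\theta=\frac{4ac_1z}{K\xi D}. \tag{15}$$

Multiplying the second by $z$ and using (15) gives

$$\Gamma(z,L):=\frac{L(2+2z-\omega)}4-\frac{K\xi^2}{4a}-c_Mz+\frac{c_1z\xi}D=0. \tag{16}$$

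Conversely, a root with $z,L,\xi>0$ gives a solution of (5) whenever (15) gives $\theta\ge0$. By Proposition 1, these relations extend to $\theta=1$, where $z=0$ and $\xi>0$.

For fixed $L$, the function $z\xi/D$ is an affine function of $z$ minus a positive multiple of $1/D$. Thus $\Gamma$ is strictly concave in $z$.

The function $\Gamma(0,L)$ is increasing in $L$ while $\omega<1$. It vanishes at $L=F$, where $\omega=1-1/n$. Hence $L(1)=F$. Direct differentiation gives

$$\Gamma_z(0,F)=-\Delta,\qquad \Gamma_L(0,F)=n/2. \tag{17}$$

*The case $\Delta\ge0$.* Strict concavity gives $\Gamma(z,F)<0$ for $z>0$, so $L(\theta)\ne F$ for $\theta<1$. Near $\theta=1$ we have $\Gamma_L>0$, and therefore $L(\theta)>F$. By continuity, $L(\theta)>F$ on all of $[0,1)$.

*The case $\Delta<0$.* By (17), $L(\theta)<F$ for $\theta$ just below $1$. By (15) and strict concavity, $L$ takes each value at most twice. Suppose it had two minimizers $\theta'<\theta''<1$. A value slightly above the minimum would be taken twice in $(\theta',\theta'')$ and once more in $(\theta'',1)$, which is impossible. This proves (a) and (b).

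*Part (c).* If $\theta_{\rm II}>0$, the implicit function theorem forces $\Gamma_z=0$, as in A2. If $\theta_{\rm II}=0$, then $\Gamma_z\ge0$. Otherwise, since $\Gamma(0,L)<0$, there would be a smaller positive root $z$ with the same $L$. Because $\xi D/z$ decreases in $z$, that root would give a second minimizer with $\theta>0$.

On $\Gamma=0$,

$$z\Gamma_z=\frac{K\xi(\xi+2z)}{4a}-\frac{L(2-\omega)}4-\frac{c_1z^2(D+3\xi)}{D^2}.$$

With $s=k(h+m+k)/K$, we have $\xi=s\eta$, $z=sy/2$, $D=s(2-\eta)$ and $2-\omega=s(1+\eta)$. Also, by (5),

$$\frac{K\xi}{4a}=\frac{y\tilde c}{2(2-\eta)},\qquad L=\frac{2y}{1+\eta+y}\Big(c_M+\frac{(\tilde c-c_1)\eta}{2-\eta}\Big).$$

Substitution gives

$$z\Gamma_z=\frac{sy^2(1+2\eta+y)}{2(2-\eta)(1+\eta+y)}\,(\tilde c-\Phi),$$

and (c) follows. ∎

### A4. Proof of Theorem 1

By (6), $J_M\le\int e^{-rt}(c_M-L)\,dt+o(1)$ uniformly in $\theta$, with equality for each fixed $\theta<1$. Since $L$ is continuous, every limit point of $\theta^*$ minimizes $\int e^{-rt}L(\theta,t)\,dt$ over $[0,1]$. The optimal values converge as well.

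(a) By (15) and (16), $L$ depends on the quality scores only through their ratios. It is therefore independent of $t$, and Proposition 3 applies.

(b) By Proposition 3, the only minimizer is $\theta=1$. This gives the limits of $\theta^*$ and $J_M$. On compact subsets of $[0,T)$, Proposition 1 gives $h\to\infty$ and $k\to0$ uniformly. Hence $x(t)\to1$ for $t\in(0,T)$.

As $\delta\to0$, equations (15) and (17) give, uniformly in $t$,

$$z\sim\frac{K(2n-1)}{4ac_1n^2}\,\delta^2,\qquad L-F=\frac{2\Delta}n\,z+O(z^2).$$

At $\delta=0$, the zero of $f$ has $w_3=0$, $w_2=(n-1)w_1$ and $w_1^2=2ac_1/(2n-1)$. Thus (14) gives $\delta\beta(\theta,0)\to B$. By (6), as $\varepsilon,\delta\to0$,

$$\int_0^Te^{-rt}(c_M-F)\,dt-J_M=\Big(A\delta^2+\frac{\varepsilon(1-x_0)B}\delta\Big)(1+o(1)).$$

If $\Delta\not\equiv0$, then $A>0$. Minimizing gives $\delta^3\sim\varepsilon(1-x_0)B/(2A)$, which is (10).

(c) By (4) and Proposition 1, the opening argument also applies to $\bar\theta$, with $L$ replaced by the frozen channel loss $\Lambda=L+4c_1z/D$. This equals $F$ at $\theta=1$. It suffices to show that $\Lambda>F$ whenever $z>0$.

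Put $c=c_1+c_M$. Since $\xi+D=2+2z$, equation (16) becomes

$$\frac{\Lambda(1+z)}2=cz+\frac K{4a}\Big(1-z-\frac{bL}K\Big)^2+\frac{bL^2}{4K}. \tag{18}$$

Suppose $\Lambda\le F$. Then $L\le F$ and $cz\le F(1+z)/2$, so $z\le1/(n+1)$.

For $L'\in[0,F]$ it follows that $1-z-bL'/K\ge1/n-z\ge aF/K$. The right side of (18) is therefore nonincreasing in $L$ on $[0,F]$. Its value at $F$ is

$$\frac F2+z\Big(c-\frac{n+1}2F\Big)+\frac{Kz^2}{4a}>\frac{F(1+z)}2,$$

a contradiction. ∎

### A5. Proof of Theorem 2

*Step 1: normalization.* In Steps 1–4, divide $h,m,k$ by $\sqrt K$ and keep their names. Set

$$y=1-x,\qquad H=h+m,\qquad p=\frac{\sqrt K\beta_1}{c_1},\qquad \partial=\frac{\varepsilon}{\sqrt K}\frac d{dt}.$$

With $\nu=\varepsilon\big(r+\dot K/(2K)\big)/\sqrt K=O(\varepsilon)$, the equations become

$$\begin{aligned}
\partial y&=-Hy+k(1-y),\\
\partial k&=-1+k(H+k/2+\nu),\\
\partial p&=-1+p(h/2+m+k+\nu).
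\end{aligned}$$

The functions $y,k,p$ are positive on $[0,T)$. Retailer-1's own outlay and the alliance's spending satisfy

$$(1-\theta)u_1^2=\frac{c_1yhp}2,\qquad u_1^2+v^2\ge\frac{KyH^2}{2(a+b)}. \tag{19}$$

Define $N=ky$ and $R=p^2/k$. Their equations do not contain $h$:

$$\partial N-\nu N=E:=k^2-y(1+k^2/2), \tag{20}$$
$$\partial R-\nu R=R\Big(\frac1k+\frac{3k}2+m-\frac2p\Big). \tag{21}$$

For small $\varepsilon$, every plan has $k<1.45$. Indeed, $\partial k>0$ whenever $k\ge1.45$, while $k(T)=0$.

Similarly, $R<4/3$. If $R\ge4/3$, then $2/p\le\sqrt3/\sqrt k$. The arithmetic–geometric mean inequality gives

$$\frac1k+\frac{3k}2\ge\frac{4\cdot18^{-1/4}}{\sqrt k}>\frac{1.94}{\sqrt k}.$$

Hence $\partial R>0$ there for small $\varepsilon$. But $R\to0$ as $t\to T$, since $p$ and $k$ are both asymptotic to $\sqrt{K(T)}\,(T-t)/\varepsilon$. Thus $k,p,N,R$ are bounded uniformly over all plans.

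Write $g_1\preceq g_2$ if $\limsup\int\varphi(g_1-g_2)\,dt\le0$ for every nonnegative Lipschitz function $\varphi$. If $U$ is uniformly bounded, integration by parts gives $\int\varphi\,\partial U\,dt=O(\varepsilon)$.

*Step 2: the competitor's share.* Let $\psi(k)=k^2/(1+k^2/2)$, and let $k_N$ solve $k_N\psi(k_N)=N$. Then $E=(1+k^2/2)(\psi(k)-y)$ has the sign of $k-k_N$. For any decreasing function $g$,

$$g(k)E\le g(k_N)E=\partial\int_0^Ng(k_s)\,ds-\nu Ng(k_N).$$

Take $g(k)=1/(1+k^2/2)$ and then $g(k)=k^{-2}$. Since $k_N\ge N^{1/3}$, both the integral and $Ng(k_N)$ are bounded in each case. Therefore

$$\psi(k)\preceq y,\qquad 1-y/2\preceq y/k^2. \tag{22}$$

*Step 3: Retailer-1's outlay.* By (21),

$$\partial R-\nu R\ge R\Big(\frac1k+\frac k2-\frac2p\Big)=\frac{kp-2\psi(k)}{\Omega(k,R)},\qquad \Omega(k,R)=\frac{\sqrt k\,\psi(k)}{\sqrt R}.$$

The numerator has the sign of $R-\chi(k)$, where $\chi(k)=4k/(1+k^2/2)^2$. The function $\chi$ first increases and then decreases, and $\chi(1.45)>4/3$. Let $j(R)$ be the smaller root of $\chi(j)=R$. By the bounds of Step 1, $kp-2\psi(k)$ has the sign of $j(R)-k$.

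Now $\Omega$ increases in $k$, and $\Omega(j(R),R)=j(R)^2/2$. For either sign of the numerator, it follows that

$$kp-2\psi(k)\le\tfrac12j(R)^2(\partial R-\nu R).$$

The right side is $\partial$ of a bounded function plus $O(\varepsilon)$. Hence $kp\preceq2\psi(k)\preceq2y$.

Finally, $\partial(yp)=kp-y-yhp/2+\nu yp$. With (19), this yields

$$(1-\theta)u_1^2\preceq c_1y. \tag{23}$$

*Step 4: the alliance's spending.* We have

$$\partial\Big(\frac yk\Big)=1-\frac{3y}2+\frac y{k^2}-\frac{2Hy}k-\frac{\nu y}k .$$

Let $\lambda:[0,T]\to(0,1)$ be Lipschitz. From $y(H-\lambda/k)^2\ge0$,

$$yH^2\ge\lambda\Big(1-\frac{3y}2\Big)+\lambda(1-\lambda)\frac y{k^2}-\lambda\,\partial\Big(\frac yk\Big)-\frac{\lambda\nu y}k .$$

Integrate against $\varphi=\zeta^2e^{-rt}K/(2(a+b))$, where $0\le\zeta\le1$ is Lipschitz with compact support in $(0,T)$. After integration by parts, the last two terms contribute $O(\varepsilon)\int\zeta y/k\,dt$. Since $\zeta y/k\le1+\zeta^2y/k^2$, they are absorbed by the second term, up to a factor $1-O(\varepsilon)$ and an additive $O(\varepsilon)$. By (22),

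$$\liminf\int\varphi\,yH^2\,dt\ge\int\varphi\Big(2\lambda\bar x-\frac{\lambda^2(1+\bar x)}2\Big)dt.$$

Let $\lambda\to2\bar x/(1+\bar x)$ in $L^1$, and let $\zeta\uparrow1$. We obtain

$$\liminf\int e^{-rt}\frac{KyH^2}{2(a+b)}\,dt\ge\int e^{-rt}\frac K{a+b}\,\frac{\bar x^2}{1+\bar x}\,dt. \tag{24}$$

The manufacturer's flow profit is $c_Mx+(1-\theta)u_1^2-(u_1^2+v^2)$. Thus (19), (23) and (24) prove (a).

*Step 5: part (b).* Return to the unnormalized $h,m,k$. The integrand of (11) is strictly concave in $\bar x$. Its derivative at $1$ has the sign of $c_M-c_1-3K/(4(a+b))$. Under (12), its unique maximizer on $[0,1]$ is therefore $1$. Weak compactness of the share paths gives the upper bound on $\sup J_M$.

For the lower bound, fix a large constant $\Theta$ and set $h=a\Theta$, $m=b\Theta$. Solve the third and then the first equation of (3). Since $\beta_1\le2c_1/(\Theta\min a)$, the schedule $\theta=1-\beta_1/\Theta$ defines a plan with these efforts.

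The equations for $k$ and $y$ are stable scalar equations. As $\varepsilon\to0$, $y(t)$ therefore converges on $(0,T)$ to its frozen value, which is at most $K/(h+m)^2$. For this plan, $u_1^2+v^2=y(h+m)^2/(2(a+b))$. Hence

$$\liminf J_M\ge\int e^{-rt}\Big(c_M-\frac K{2(a+b)}\Big)dt-O(\Theta^{-2}).$$

Letting $\Theta\to\infty$ gives the stated value.

Along an asymptotically optimal sequence, every weak limit $\bar x$ must equal $1$. So $y\to0$ in $L^1$, and Retailer-1's own outlay vanishes by (23). Discounted total spending then converges to the positive lower bound in (24).

If $b\equiv0$, all of this spending is Retailer-1's. If $b>0$, use

$$u_1^2+v^2=\frac{y(h+m)^2}{2(a+b)}+\frac{y(bh-am)^2}{2ab(a+b)}.$$

By (24), the last term tends to zero in $L^1$. Thus $\sqrt y\,\big(h-\frac a{a+b}(h+m)\big)\to0$ in $L^2$, and $\int u_1^2\,dt$ stays bounded away from zero. In both cases the reimbursed fraction tends to $1$.

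*Step 6: part (c).* Let $b\equiv0$. Under (12), Theorem 1(b) shows that $\theta^*$ attains the limiting value in (b).

Now suppose that $\Delta<0$ at some date, and hence on an interval. Piecewise constant schedules and the uniform continuity of $L$ give

$$\liminf\,\sup J_M\ge\int e^{-rt}\big(c_M-\min_\theta L(\theta,t)\big)dt. \tag{25}$$

In the frozen game, the share $x_\theta=h/(h+k)$ is continuous in $\theta$ and tends to $1$ as $\theta\to1$. By (5),

$$c_M-L(\theta)=c_Mx_\theta-\theta\,\frac{Kx_\theta^2}{a(1+x_\theta)}.$$

Put $U(s)=c_Ms-Ks^2/(a(1+s))$. For $s<1$ we have $U(s)<c_M-\min L$. To see this, take $\theta=0$ if $s$ is below the unsubsidized share, and otherwise take $\theta$ with $x_\theta=s$. Also $U(1)=c_M-F\le c_M-\min L$, strictly when $\Delta<0$. Thus $\int e^{-rt}\max_sU\,dt$ is strictly below the right side of (25).

If Retailer-1's own outlay vanished along a subsequence, (24) would give $\limsup J_M\le\int e^{-rt}\max_sU\,dt$ along it. This contradicts asymptotic optimality. The outlay is therefore bounded away from zero, and by (23) so is $\int y\,dt$.

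Total spending is bounded, because $J_M$ is bounded below and the outlay is bounded above by (23). The reimbursed fraction thus stays bounded away from $1$. ∎

### A6. Proof of Proposition 4

(a) With $b=0$, equation (7) reads $c_1/(1-\theta_{\rm I})=\max\{c_1,c_M-c_1\}$. If $\Delta\ge0$, then $\theta_{\rm II}=1$. Otherwise $y=1-\eta$, and (9) becomes

$$\Phi=\frac{(2-\eta)(1+\eta)}{(1-\eta)(2+\eta)}\Big(c_M+c_1-\frac{2c_1}{(2-\eta)^2}\Big).$$

The first factor exceeds $1$ and the second exceeds $c_M-c_1$. The claim follows.

(b) This follows from (8) and Propositions 2 and 3.

(c) Only ratios matter, so fix $a$. For fixed $b$ and large $K$ we have $\Delta<0$. By (5), $L(\theta_{\rm II})\le L(0)\le c_M$, so $\omega\to0$. Equation (16) gives $K\xi^2/(4a)\le c_M+c_1$, so $\xi\to0$ and $z\to1$. Hence $\eta\to0$, $y\to1$ and $\Phi\to c_M+c_1/2$, which gives the stated limit.

In Scenario I, (7) bounds $\tilde c$, and hence $h$, independently of $b$. Since $m(h+m/2)\ge bc_M$, we have $\sigma\to1$ as $b\to\infty$. If $c_M>c_1/4$, then

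$$\frac{c_1}{1-\theta_{\rm I}}\to2c_M+\frac{c_1}2>\max\Big\{c_1,\ c_M+\frac{c_1}2\Big\}.$$

Choose $b$ large and then $K$ large. ∎
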